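\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Bounded Crossing of Transversal Decoupling Singularities:\\ A Short Proof by Projection and Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borisevich's homotopy-continuation controller tracks a reference past points where feedback linearization is undefined. His main theorem concerns trajectories whose singularities are transversal and whose feedback authority is nonnegative, and bounded away from zero outside one time window. It gives bounded velocity in the window, together with contraction, excursion and re-locking estimates in terms of a drift constant $\bar D$. We prove this theorem, with the same hypotheses and constants, from one projection identity and one sign check. The proof needs no kernel lemma, variation-of-constants formula, energy estimate or Gr\"onwall inequality. Separately, we examine $\bar D$. It is finite on compact time intervals. For large gains it has a gain-independent bound when the pseudoinverse is uniformly bounded. Without further assumptions it can be infinite on $[0,\infty)$.
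\end{abstract}

\medskip
\noindent\textbf{Keywords:} decoupling singularity; trajectory tracking; homotopy continuation; Moore--Penrose inverse; orthogonal projection; upper solution.

\section{Introduction}

A tracking law that inverts the Jacobian of the output map can demand unbounded input as that Jacobian loses rank. Borisevich \cite{B26} avoids the inversion by giving the controller an internal clock $\mu$, which may lag behind real time by an amount $e=t-\mu$. The clock adds one column to the Jacobian. The controller applies the pseudoinverse of the enlarged matrix $A$ and uses motion along $\ker A$ to correct the lag. The main guarantee is the bounded-crossing theorem \cite[Theorem~1]{B26}, which controls the velocity and the lag before, during and after a transversal singularity.

This note derives that theorem from two observations. First, $A^\dagger A$ is an orthogonal projection, and this gives a one-line formula for the angle between the correcting motion and the singular direction. Second, the error bounds to be proved solve a common linear equation, so it suffices to check that $|e|$ cannot gain on them from above.

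\paragraph{Contributions.}
\begin{enumerate}
\item A self-contained proof of all four items of the bounded-crossing theorem under its original assumptions (A1)--(A3), with no auxiliary lemma (Theorem~\ref{thm:main}).
\item Two facts about the constant $\bar D$ in that theorem, neither used in its proof. If $A^\dagger\dot y^*$ is bounded and the gain is large, $\bar D$ has an explicit bound that does not involve the gain (Proposition~\ref{prop:uniform}). On an infinite horizon, (A1)--(A3) alone do not make $\bar D$ finite (Proposition~\ref{prop:infinite}).
\end{enumerate}

Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:setup} defines the flow. The theorem and its proof are in Section~\ref{sec:main}. Section~\ref{sec:drift} treats the drift constant.

\section{Related work}\label{sec:related}

\paragraph{Existing proofs.}
We know of two proofs, both reported in \cite{B26}. The printed one is already short, and has three components. A kernel lemma finds $\ker A$ at the singularity by means of a left null vector; the passage from there to nearby times rests on a continuity argument that is left implicit. Contraction comes from a variation-of-constants formula with a time-dependent rate, followed by an estimate of the integral. The excursion bound comes from a separate inequality for $e^2/2$. Below, identity \eqref{eq:angle} replaces the first component, including the implicit step, and inequality \eqref{eq:sign} replaces the other two.

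The second proof is a Lean development, which we know only from its description in \cite[Section~12]{B26}. It includes the kernel lemma and obtains the error estimates from a one-sided Gr\"onwall comparison for $|e|$. The idea of handling these estimates together is thus Borisevich's. We dispense with the comparison theorem: the rate is nonnegative, so monotonicity is enough, and $|e|$ is never differentiated at a zero of $e$.

\paragraph{Continuation in control.}
Flows made of a pseudoinverse term and a kernel term were used for setpoint control by Borisevich and Schullerus \cite{BS12}, who also obtain regularity of the flow from that of the pseudoinverse; see the survey \cite{B13}. The tracking flow, its scalar error equation and its output identity are taken from \cite{B26}.

\paragraph{Projections and upper solutions.}
Both of our tools are classical. The projection property of $A^\dagger A$ is standard \cite{BG03} and is familiar in numerical continuation \cite{AG90}. Measuring the rotation of a kernel by a pseudoinverse times a perturbation is in the spirit of Wedin \cite{W73}. The barrier step is the simplest case of the method of upper solutions \cite[\S9]{W98}. We prove what we use of each.

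\section{Problem setup and the continuation flow}\label{sec:setup}

The plant is $\dot x=u$, $y=f(x)$, with $f:\R^n\to\R^n$, initial state $x_0$ and reference $y^*(t)$. Time ranges over an interval $\mathcal T$ starting at $0$, bounded or not. With the locking error $e=t-\mu$, put
\[
b=f(x_0)-y^*(t),\qquad A=[\,Df(x)\mid b\,]\in\R^{n\times(n+1)},\qquad B=-b-(1-e)\,\dot y^* .
\]

\begin{definition}[Continuation flow]\label{def:flow}
Where $\rank A=n$, let $A^\dagger=A^T(AA^T)^{-1}$, and let $\hat n$ be a unit vector spanning $\ker A$ whose last component $\rho$, the \emph{authority}, is nonnegative. For a gain $k>0$, a \emph{trajectory} is a locally absolutely continuous curve $c=(x,\mu)$ on $\mathcal T$ that satisfies
\begin{equation}\label{eq:flow}
\dot c=-A^\dagger B+k\,e\,\hat n .
\end{equation}
It starts at $x(0)=x_0$, with $\mu(0)=0$ if $b(0)=0$ and $\mu(0)=-1$ otherwise.
\end{definition}

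Relations involving derivatives are understood almost everywhere. Where $\rho=0$ the sign of $\hat n$ is undetermined, and there we allow the last term of \eqref{eq:flow} to be multiplied by any number in $[-1,1]$. This admits Filippov sliding motions as well as classical solutions, and changes no step below.

The hypotheses of \cite{B26} on a trajectory are the following.
\begin{itemize}
\item[(A1)] $f$ is $C^2$ near the trajectory, $y^*$ is $C^1$, and $b$ and $\dot y^*$ are bounded.
\item[(A2)] $\rank A=n$ at all times. Equivalently, whenever $Df(x)$ is singular, it has rank $n-1$ and the singularity is \emph{transversal}, meaning $b\notin\range Df(x)$.
\item[(A3)] There are a singular instant $t^*$, a window $I_\delta=(t^*-\delta,t^*+\delta)$ with closure in $\mathcal T$, and $\rho_0>0$ such that $\rho\ge\rho_0$ outside $I_\delta$.
\end{itemize}
The two forms of (A2) agree because an added column raises the rank by one if it lies outside the range, and otherwise leaves the rank unchanged.

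Let $d$ be the last component of $-A^\dagger B$. The last row of \eqref{eq:flow} and the \emph{drift constant} are
\begin{equation}\label{eq:error}
\dot e=1-d-k\rho\,e,\qquad\qquad \bar D=\sup_{t\in\mathcal T}|1-d| .
\end{equation}
By (A1) and (A2), the quantities $A$, $B$ and $A^\dagger=A^T(AA^T)^{-1}$ are continuous in $t$. In particular $\bar D<\infty$ if $\mathcal T$ is compact. If $\bar D=\infty$, the estimates that contain it hold trivially.

\section{Bounded crossing and re-locking}\label{sec:main}

\begin{theorem}[Borisevich {\cite[Theorem~1]{B26}}]\label{thm:main}
Every trajectory satisfying (A1)--(A3) has the following properties.
\begin{enumerate}
\item (Velocity.) The right side of \eqref{eq:flow} is finite at every time. The speed satisfies $\|\dot x\|\le\|A^\dagger B\|+k|e|$, and this majorant is bounded on $\overline{I_\delta}$. The angle between $\hat n(t)$ and the line $\ker Df(x(t^*))\times\{0\}$ is zero at $t^*$ and tends to zero as $t\to t^*$.
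\item (Contraction.) If $\rho\ge\rho_0$ on $[t_1,t]$, then
\[
|e(t)|\le|e(t_1)|\exp\bigl(-k\rho_0(t-t_1)\bigr)+\frac{\bar D}{k\rho_0}.
\]
At all times $\|f(x)-y^*\|=|e|\,\|b\|$. Apart from the decaying term, the output error on such an interval is therefore $O(1/k)$, with constant $\|b\|_\infty\bar D/\rho_0$.
\item (Excursion.) On $\overline{I_\delta}$,
\[
|e(t)|\le|e(t^*-\delta)|+2\delta\bar D,
\]
and the output error is at most $\|b\|_\infty$ times this bound.
\item (Re-locking.) For $t\ge t^*+\delta$, item~2 holds with $t_1=t^*+\delta$. Thus $e$ approaches the band $|e|\le\bar D/(k\rho_0)$ exponentially.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} The right side of \eqref{eq:flow} has norm at most $\|A^\dagger B\|+k|e|$. This function is continuous, hence bounded on $\overline{I_\delta}$. Let $r$ be a unit vector in $\ker Df(x(t^*))$, and let $\theta(t)$ be the angle between the lines spanned by $\hat n(t)$ and $(r,0)$. The matrix $A^\dagger A$ annihilates $\hat n$ and fixes the columns of $A^T$, which span $\hat n^\perp$. It is therefore the orthogonal projection onto $\hat n^\perp$, and
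\begin{equation}\label{eq:angle}
\sin\theta=\Bigl\|A^\dagger A\begin{pmatrix}r\\0\end{pmatrix}\Bigr\|=\bigl\|A^\dagger\,Df(x)\,r\bigr\| .
\end{equation}
The last expression is continuous in $t$ and vanishes at $t^*$.

\emph{Items 2--4.} We may assume $\bar D<\infty$. Choose a rate $a$ and a barrier $U$ as follows:
\[
\begin{array}{lll}
\text{item 2:} & a=k\rho_0, & U(t)=|e(t_1)|\exp\bigl(-a(t-t_1)\bigr)+\bar D/a;\\[3pt]
\text{item 3:} & a=0, & U(t)=|e(t_1)|+\bar D\,(t-t_1),\quad t_1=t^*-\delta .
\end{array}
\]
In both cases $0\le a\le k\rho$, $U\ge0$ and $\dot U=\bar D-aU$. Wherever $|e|>U$ we have $e\ne0$, and \eqref{eq:error} gives
\begin{equation}\label{eq:sign}
\frac{d}{dt}|e|\ \le\ \bar D-k\rho\,|e|\ \le\ \bar D-aU\ =\ \dot U .
\end{equation}
So $g=|e|-U$ satisfies $g(t_1)\le0$ and is nonincreasing while positive. Hence $g\le0$: if $g(t)>0$, the last earlier time $s$ with $g(s)\le0$ would give $g(t)\le g(s)\le0$. This proves the bounds on $|e|$ in items~2 and~3, and item~4 follows from item~2 by (A3).

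Finally, $H=f(x)-y^*-e\,b$ satisfies $H(0)=(1-e(0))\,b(0)=0$ and, by \eqref{eq:flow}, $\dot H=A\dot c+B=0$. Thus $f(x)-y^*=e\,b$, which gives the statements about the output.
\end{proof}

\begin{remark}[Rate of alignment]
Since $f$ is $C^2$ and $x$ is Lipschitz on the window, $Df(x(t))\,r=O(|t-t^*|)$. The last coordinate axis is orthogonal to $(r,0)$, so \eqref{eq:angle} also yields $\rho\le\sin\theta=O(|t-t^*|)$.
\end{remark}

\begin{remark}[Control-affine plants]
For an output with $\dot y=\alpha(x)+\Lambda(x)u$, the controller of \cite[Section~9]{B26} replaces $Df$, $\dot x$ and $B$ by $\Lambda$, $u$ and $B+\alpha$. If $\alpha$ and $\Lambda$ are continuous, the same proof bounds the input and the output error along any trajectory satisfying the corresponding assumptions. It says nothing about internal states.
\end{remark}

\section{The drift constant}\label{sec:drift}

The proof of Theorem~\ref{thm:main} is complete, and this section concerns only the size of its constant. The drift $d$ depends on $e$ and on the trajectory, and hence on $k$. One may therefore ask when $\bar D$ is bounded uniformly in the gain and in the horizon.

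\begin{proposition}[Gain-independent bound]\label{prop:uniform}
Assume (A1)--(A3). If $1+\|A^\dagger\dot y^*\|\le C$ along the trajectory and $k\rho_0\ge2C$, then $|e|\le\exp(4C\delta)$ on $\mathcal T$ and $\bar D\le2C\exp(4C\delta)$.
\end{proposition}

\begin{proof}
Since $b$ is the last column of $A$, the vector $A^\dagger b$ is the projection of the last basis vector onto $\hat n^\perp$. Its last component is $1-\rho^2$. Hence
\[
|1-d|=\bigl|\rho^2-(1-e)(A^\dagger\dot y^*)_{n+1}\bigr|\le2C\max\{1,|e|\}.
\]
Let $\ell(t)\le2\delta$ be the length of $[0,t]\cap I_\delta$. Wherever $|e|>1$, equation \eqref{eq:error} gives $\frac{d}{dt}\log|e|\le2C-k\rho\le2C\dot\ell$. So $g=\log\max\{1,|e|\}-2C\ell$ starts at $0$ and is nonincreasing while positive. As before $g\le0$, and both bounds follow.
\end{proof}

In \cite{B26}, just before the theorem, finiteness of $\bar D$ is inferred from (A1) and (A2) with no horizon specified. We saw that this is correct on compact intervals. On $[0,\infty)$ it has to be assumed, or derived from further hypotheses such as those of Proposition~\ref{prop:uniform}.

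\begin{proposition}[Unbounded drift]\label{prop:infinite}
For $n=1$ and $k=3/\sqrt2$ there are $f$, $y^*$ and a $C^1$ trajectory on $[0,\infty)$ that satisfies (A1)--(A3), has exactly one singular instant, and has $e(t)=1-t$ and $\bar D=\infty$.
\end{proposition}

\begin{proof}
Put $\mu=2t-1$, so that $e=1-t$. With $x(0)=0$, define in turn
\[
\dot x=k|e|\sqrt{1+e^6}-2e^3,\qquad
y^*(t)=\exp\int_0^t\frac{e(\tau)^3\,\dot x(\tau)-1}{\tau}\,d\tau,\qquad
f(x(t))=t\,y^*(t).
\]
Because $\dot x(0)=1$, the integrand is analytic near $0$. It is continuous everywhere and asymptotic to $-k\tau^6$. So $y^*$ is positive and $C^1$, and both $y^*$ and $\dot y^*$ tend to $0$. Because $\dot x\ge(k-2)|e|$ and $k>2$, the map $t\mapsto x(t)$ is a homeomorphism of $[0,\infty)$, so $f$ is well defined and continuous. For $t\ne1$,
\[
f'(x(t))=e^3y^*,\qquad f''(x(t))=\frac{e^3\dot y^*-3e^2y^*}{\dot x}.
\]
Both tend to $0$ as $t\to1$, so $f$ is $C^2$ across $x(1)$. It also extends analytically past $x=0$. Since $b=-y^*$, (A1) holds.

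Now $A=y^*\,[\,e^3\mid-1\,]$ has rank one, and $t^*=1$ is the only singular instant. For $t\ne1$,
\[
\hat n=\frac{\sign e}{\sqrt{1+e^6}}\begin{pmatrix}1\\e^3\end{pmatrix},\qquad \rho=\frac{|e|^3}{\sqrt{1+e^6}} .
\]
This gives (A2), and (A3) with $\delta=1/2$ and $\rho_0=1/\sqrt{65}$.

By construction $f(x)-y^*-e\,b=0$, so $A\dot c=-B$. The definition of $\dot x$ gives $\hat n^T\dot c=ke$, also at $t=1$, where both sides vanish. Therefore $\dot c=A^\dagger A\dot c+\hat n\hat n^T\dot c$ is exactly \eqref{eq:flow}, and $\mu(0)=-1$ as required. Finally, $1-d=\dot e+k\rho e\to-\infty$.
\end{proof}

\section{Conclusion}

Under (A1)--(A3), the bounded-crossing theorem comes down to the projection identity \eqref{eq:angle}, the sign check \eqref{eq:sign} and conservation of $H$. As in the original, the statement concerns a given trajectory with the orientation $\rho\ge0$, and its error estimates are informative when $\bar D$ is finite. Which sheet the state follows after a fold is the subject of a separate result \cite[Theorem~2]{B26}, which we have neither used nor reproved.

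\end{document}
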